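# A Direct Existence Proof for Variational Inequalities with Generalized Quasi-Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the existence theorem of Kang and Lee [1] for hemicontinuous $M$-$\eta$-quasi-monotone maps. Here $\eta$ is skew, and is affine and weakly continuous in its first variable. The convex domain is weakly compact, or is a closed subset of a reflexive space on which a coercivity condition holds. The proof minimizes the maximum of finitely many affine functions over a polytope. It needs no KKM, fixed-point or minimax theorem, and it does not use the inner point assumed in [1].

**Keywords**—$M$-$\eta$-quasi-monotone map, Variational inequality problem, Hemicontinuity, Minimal cover.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $K$ is a nonempty convex subset of a real Banach space $X$ with dual $X^*$, and maps $T:K\to X^*$ and $\eta:K\times K\to X$ are given. We write $\operatorname{co}F$ for the convex hull of $F$, $\operatorname{seg}[x,y]$ for the segment joining $x$ and $y$, and $\operatorname{seg}(x,y]$ for that segment without $x$. Kang and Lee [1] studied two problems of Stampacchia type:

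**(SVIP)** find $y\in K$ with $\langle T(y),\eta(x,y)\rangle\ge 0$ for every $x\in K$;

**(GSVIP)** find $y\in K$ such that, whenever $x\in K\setminus\{y\}$, some $u\in\operatorname{seg}(x,y]$ satisfies $\langle T(u),\eta(x,u)\rangle\ge0$.

A solution of (SVIP) solves (GSVIP), with $u=y$.

For $\eta(x,y)=x-y$, Hadjisavvas and Schaible [2] obtained solutions for quasi-monotone maps on sets with an inner point. The main result of [1], Theorem 2.6 there, extends this to $M$-$\eta$-quasi-monotone maps. Its proof applies the KKM-Fan theorem [3] to the weak closures of certain sets, and then removes the closures by inner points and three limiting processes.

The simplest earlier method we know is that of Aussel and Hadjisavvas [4], which was carried over to bifunctions in [5,6] and needs no inner point. It has two cases. If the map is properly quasi-monotone, the KKM-Fan theorem gives a solution of the Minty problem. If it is not, a direct argument gives a local solution of that problem. A further lemma turns local Minty solutions into Stampacchia solutions. Since the sets involved are convex, the KKM-Fan theorem can be replaced by its elementary convex-valued version. Granas and Lassonde [7] prove that version by induction, minimizing the largest distance to the sets over an auxiliary polytope (see also [8, Theorem 1]). A proof by separation is given in [9].

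In this paper, we prove the theorem of [1] without an intersection theorem and without that case distinction. If there is no solution, finitely many half-spaces determined by points of $K$ cover the convex hull of those points. We take a smallest such family and minimize the maximum of its defining affine functions. Quasimonotonicity then fails next to the minimizer.

The contribution is this shorter proof. The removal of inner points goes back to [4], and the individual steps have the following sources. The descent step is adapted from [7], with the given affine functions replacing the distances. The final contradiction uses the local argument of [4]. Proposition 2.1(a) is Minty's segment argument [10], and the passage to unbounded sets is the usual truncation, also used in [1].

**Definition 1.1.** (See [1].) The map $T$ is *$M$-$\eta$-quasi-monotone* if, given distinct $x,y\in K$ and $\varepsilon\in(0,1]$, one can find $u\in\operatorname{seg}[\varepsilon x+(1-\varepsilon)y,\,y]$ for which
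$$
\langle T(u),\eta(x,u)\rangle>0\ \Longrightarrow\ \langle T(x),\eta(x,u)\rangle\ge0 .
$$

Admitting $\varepsilon=0$, or requiring an equivalence in place of the implication, only strengthens this condition. Our results therefore cover those forms of the definition too.

**Definition 1.2.** The map $T$ is *hemicontinuous* if its restriction to each segment in $K$ is continuous for the weak\* topology of $X^*$.

## 2. EXISTENCE OF SOLUTIONS FOR $M$-$\eta$-QUASI-MONOTONE MAPS

As in [1], we impose two algebraic conditions on $\eta$:
$$
\eta\Big(\sum_{i=1}^n\alpha_ix_i,\,y\Big)=\sum_{i=1}^n\alpha_i\,\eta(x_i,y),
\qquad
\eta(x,y)+\eta(y,x)=0,
\tag{2.1}
$$
for all $x,y,x_i\in K$ and all $\alpha_i\ge 0$ with sum $1$. Put
$$
f(x,y)=\langle T(x),\eta(y,x)\rangle .
$$
By (2.1), $\eta(x,x)=0$, and $f(x,\cdot)$ is an affine function vanishing at $x$. A point $y\in K$ solves (SVIP) exactly when $f(y,z)\ge0$ for all $z\in K$.

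**PROPOSITION 2.1.** *Let $T$ be hemicontinuous and let $\eta$ satisfy (2.1). For $y,z\in K$ and $t\in[0,1]$, write $y_t=(1-t)y+tz$.*

(a) *If $f(y,z)<0$, then $f(y_t,y)>0$ for all sufficiently small $t>0$.*

(b) *If $T$ is $M$-$\eta$-quasi-monotone and $f(y,z)>0$, then $f(z,y)\le0$.*

**PROOF.** The function $g(t)=\langle T(y_t),\eta(z,y)\rangle$ is continuous, and $g(0)=f(y,z)$. By (2.1),
$$
\eta(y,y_t)=-t\,\eta(z,y),\qquad \eta(z,y_t)=(1-t)\,\eta(z,y).
$$

(a) We have $f(y_t,y)=-t\,g(t)$ and $g(0)<0$.

(b) Here $y\ne z$, and $g>0$ on $[0,\varepsilon]$ for some $\varepsilon\in(0,1)$. Thus $\langle T(y_t),\eta(z,y_t)\rangle=(1-t)g(t)>0$ for every $t\in[0,\varepsilon]$. By Definition 1.1, one such $t$ satisfies
$$
0\le\langle T(z),\eta(z,y_t)\rangle=-(1-t)f(z,y). \qquad\blacksquare
$$

The next statement is Theorem 2.6 of [1], with the hypothesis on inner points omitted.

**THEOREM 2.2.** *Let $K$ be a nonempty convex subset of a real Banach space $X$, and let $T:K\to X^*$ be hemicontinuous and $M$-$\eta$-quasi-monotone. Let $\eta$ satisfy (2.1), and let $\eta(\cdot,x)$ be weakly continuous for each $x\in K$. Assume one of the following:*

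(a) *$K$ is weakly compact;*

(b) *$X$ is reflexive, $K$ is closed, and for some $\rho>0$, every $x\in K$ with $\|x\|\ge\rho$ admits $v\in K$ with $\|v\|<\rho$ and $\langle T(x),\eta(x,v)\rangle\ge0$.*

*Then (SVIP), and hence (GSVIP), has a solution.*

**PROOF.** (a) Suppose that (SVIP) has no solution. Then each $y\in K$ admits $z\in K$ with $f(y,z)<0$, so Proposition 2.1(a) shows that
$$
\text{each } y\in K \text{ is a norm limit of points } w\in K \text{ with } f(w,y)>0. \tag{2.2}
$$
In particular, the sets $\{y\in K: f(x,y)>0\}$, $x\in K$, cover $K$. They are weakly open in $K$, so finitely many of them cover $K$. Hence there is a nonempty finite set $F\subset K$ such that
$$
\varphi(y):=\max_{x\in F}f(x,y)>0\qquad\text{for all } y\in\operatorname{co}F. \tag{2.3}
$$
Choose such a set $F$ with the fewest elements. Let $y$ minimize the continuous function $\varphi$ on the compact set $\operatorname{co}F$, and put $m=\varphi(y)>0$.

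We claim that $f(x,y)>0$ for every $x\in F$. Suppose that $f(x_0,y)\le0$ for some $x_0\in F$. The set $F'=F\setminus\{x_0\}$ is nonempty because $m>0$. By minimality it fails (2.3), so some $v\in\operatorname{co}F'$ satisfies $f(x,v)\le0$ for all $x\in F'$. For $0<t<1$, the point $y'=(1-t)y+tv$ lies in $\operatorname{co}F$, and
$$
f(x,y')\le(1-t)m\quad(x\in F'),\qquad f(x_0,y')\le t\,f(x_0,v).
$$
For small $t$, this gives $\varphi(y')<m$, which is impossible. The claim follows.

By (2.2) and the claim, we can choose $w\in K$ with $f(w,y)>0$, so close to $y$ that $f(x,w)>0$ for all $x$ in the finite set $F$. Proposition 2.1(b) gives $f(w,x)\le0$ for all $x\in F$. Since $y\in\operatorname{co}F$ and $f(w,\cdot)$ is affine, we get $f(w,y)\le0$, a contradiction.

(b) The set $K_1=\{x\in K:\|x\|\le\rho\}$ is nonempty by the assumption on $\rho$. It is closed, bounded and convex in a reflexive space, and so is weakly compact. The hypotheses on $T$ and $\eta$ pass to convex subsets. Part (a) therefore gives $y\in K_1$ with $f(y,\cdot)\ge0$ on $K_1$.

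There is $v\in K$ with $\|v\|<\rho$ and $f(y,v)\le0$. Indeed, if $\|y\|<\rho$ we take $v=y$, and otherwise we use assumption (b) and (2.1). Given $z\in K$, the point $(1-t)v+tz$ lies in $K_1$ for small $t>0$. Hence
$$
0\le(1-t)f(y,v)+t\,f(y,z)\le t\,f(y,z),
$$
and $y$ solves (SVIP) on $K$. $\blacksquare$

**Remark 2.1.** Weak continuity of $\eta(\cdot,x)$ was used only to make $f(x,\cdot)$ weakly continuous. The theorem also holds if the term is read as norm-to-weak continuity. In that case $f(x,\cdot)$ is affine and norm continuous on the closed convex set $K$. Its sublevel and superlevel sets are then closed and convex, hence weakly closed.

**Remark 2.2.** Let $K$ be the standard simplex in $\mathbb R^n$, $\eta(x,y)=x-y$, and $T(x)=Ax$ with $A$ skew-symmetric. Theorem 2.2 gives $y\in K$ with $Ay\ge0$, which is the minimax theorem for symmetric matrix games. Every proof of Theorem 2.2 must therefore contain or invoke an argument of at least that strength. Here it is the minimization of $\varphi$ for a smallest $F$.

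Recall that $T$ is *quasi-monotone* if $\langle T(y),x-y\rangle>0$ implies $\langle T(x),x-y\rangle\ge0$ for all $x,y\in K$. Such a map satisfies Definition 1.1 with $\eta(x,y)=x-y$ and $u=y$. Theorem 2.2 thus contains the following result, proved in [2] for sets with an inner point (compare [4]).

**THEOREM 2.3.** *Let $T$ be a hemicontinuous quasi-monotone map on a nonempty closed convex subset $K$ of a real reflexive Banach space. If $K$ is unbounded, assume that for some $\rho>0$, every $x\in K$ with $\|x\|\ge\rho$ admits $v\in K$ with $\|v\|<\rho$ and $\langle T(x),x-v\rangle\ge0$. Then some $y\in K$ satisfies $\langle T(y),x-y\rangle\ge0$ for all $x\in K$.*
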